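\documentclass[prx,twocolumn,notitlepage,floatfix,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A cascade of transitions in the closest Slater determinant landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The fidelity of a fermionic state with the Slater determinants has no spurious stationary points above $2/3$. We show that $2/3$ is the first of an infinite sequence of transitions that do not depend on the number of particles or modes. The second occurs at $1/2$. Above it there are finitely many stationary points, every component of a superlevel set is contractible, and no stationary Slater determinant breaks a continuous symmetry of the state. All three statements fail at $1/2$. Further down, a stationary point of fidelity $\F$ has at most $4/\F-4$ flat or ascending directions. The resulting threshold $4/(k+4)$ for $k$ such directions is exact for every even $k\ge4$ and every $k\ge84$. The results hold for mixed states, and the transition at $1/2$ persists for fermionic Gaussian states and for product states. In particular, a closest pure Gaussian state to a state of fixed particle number is a Slater determinant whenever its fidelity exceeds $1/2$, and this constant is optimal.
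\end{abstract}

\maketitle

\section{Introduction}

The Slater determinant of largest overlap with a many-fermion state is its best independent-particle description. Paul, Zhao and Dai~\cite{PZD} recently studied the task of finding it and discovered a universal feature of the optimization landscape. A stationary point with fidelity above $2/3$ is always the unique global maximum, and no smaller constant has this property. Their result places no restriction on the landscape below $2/3$.

The examples that make $2/3$ sharp are saddles built around one collective direction of ascent, although the manifold of Slater determinants has very large dimension. This suggests a question: \textit{once the fidelity drops below $2/3$, does the landscape become unstable in many directions at once, or does it pass through further universal transitions?}

To state the question precisely, let $\rho$ be a density matrix on $\mathcal H_n=\wedge^n\C^m$. Let $\cS$ be the set of Slater determinants (Slaters) up to phase, a compact manifold of real dimension $2n(m-n)$. Write
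\begin{equation}
\F(S)=\bra S\rho\ket S,\qquad \cS_t=\{S\in\cS:\F(S)\ge t\},
\end{equation}
and $\OPT=\max_\cS\F$. We only consider stationary points of nonzero fidelity. At such a point $G$, let $\soft(G)$ be the number of nonnegative eigenvalues of the Hessian of $\F$. It counts the independent real directions in which the fidelity fails to decrease at second order, which we call \textit{soft modes}. The $k$th threshold is
\begin{equation}
\theta_k=\sup\{\F(G): G\text{ stationary},\ \soft(G)\ge k\},
\end{equation}
where the supremum also runs over all $m$, $n$ and $\rho$.

The question has a physical side. If the closest Slater breaks a continuous symmetry of $\rho$, then it belongs to a continuous family of equally close Slaters, whose tangent directions are soft modes. The shape of the landscape therefore decides when it is safe to search only over spin-restricted, translation-invariant or number-conserving states.

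\textbf{Results. }We obtain three results, the first two of which are summarized in Table~\ref{tab:results}.
\begin{itemize}
\item \textbf{The cascade.} The first thresholds are $\theta_1=2/3$ and $\theta_2=\theta_3=\theta_4=1/2$. In general $\theta_k\le4/(k+4)$, with equality for all even $k\ge4$ and all $k\ge84$. The set of closest Slaters has dimension at most $4/\OPT-4$, and this is attained at $\OPT=1/2,1/3,1/4,\ldots$
\item \textbf{A global transition at $1/2$.} Between $1/2$ and $2/3$, a saddle is the only passage between its two sides that stays at or above its own fidelity. Hence the landscape above $1/2$ has no noncontractible loops, finitely many stationary points, and no continuous symmetry breaking.
\item \textbf{No pairing above $1/2$.} The same holds for pure fermionic Gaussian states. If an $n$-fermion state has Gaussian fidelity above $1/2$, then that fidelity equals $\OPT$. Just below $1/2$, a paired state can be closer than every Slater.
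\end{itemize}

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lll}
Above & Guarantee & Source\\
\colrule
$2/3$ & at most one stationary point & Ref.~\cite{PZD}\\
\colrule
$1/2$ & at most one soft mode & Thm.~\ref{thm:count}\\
 & finitely many stationary points & Thm.~\ref{thm:half}\\
 & contractible components & Thm.~\ref{thm:half}\\
 & continuous symmetries unbroken & Cor.~\ref{cor:sym}\\
\colrule
$4/(k+4)$ & fewer than $k$ soft modes & Thm.~\ref{thm:count}
\end{tabular}
\end{ruledtabular}
\caption{\textbf{Transitions of the landscape.} Each guarantee holds for all $m$, $n$ and $\rho$ at fidelities strictly above the value shown.}
\label{tab:results}
\end{table}

The second result does not follow from counting soft modes. One soft mode is compatible with a closed ridge of maxima, which is what a broken $U(1)$ symmetry would produce. We exclude such ridges with a global inequality, Theorem~\ref{thm:cert}. It says that a stationary point with $\F>1/2$ and a soft mode is the unique maximum of $\F$ on an entire hyperplane transverse to that mode.

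\textbf{Related Work. }The closest work is Ref.~\cite{PZD}, whose $2/3$ theorem adapts an argument of Bakshi et al.\ for product states~\cite{Bakshi}. The value $\theta_1=2/3$ is implicit there. The second-order stability conditions for maximum-overlap (Brueckner) determinants are due to Paldus, \v{C}\'{\i}\v{z}ek and Keating~\cite{Paldus}, who used them to locate symmetry-breaking instabilities in a model of benzene. For generalized $W$ states of qubits, Tamaryan, Sudbery and Tamaryan~\cite{Tamaryan} found that a circle of closest product states appears when the largest weight falls below $1/2$. Our results show that no state has such a circle at higher fidelity. For real tensors, the radius within which the closest rank-one tensor is unique was computed in Ref.~\cite{Breiding}.

The local bound $\theta_2\le1/2$ rests on an inequality from entanglement theory. It is the estimate on doubly antisymmetric tensors with which Fu, Gao and Park~\cite{FGP} settled the two-copy distillability of Werner states (see Refs.~\cite{Song,Fraser,Bharti} for concurrent solutions). We reproduce the case we need and claim no credit for it. Theorem~\ref{thm:cert} can be read as a nonlinear extension of that estimate, in which one of two tangent vectors is replaced by a Slater at arbitrary distance. Passing from a Hessian bound to a bound on topology is a classical use of Morse theory~\cite{Milnor}.

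\textbf{Outline. }Section~\ref{sec:cascade} counts soft modes and constructs matching examples. Section~\ref{sec:half} treats the transition at $1/2$, and Section~\ref{sec:gauss} extends it to Gaussian and product states. Section~\ref{sec:discussion} lists what remains open. The reduction of mixed states to pure states is in Appendix~\ref{app:mixed}, and technical lemmas are in Appendix~\ref{app:lemmas}.

\section{Counting soft modes}\label{sec:cascade}

We begin with coordinates. Fix a Slater $\ket G$ with occupied orbitals $g_\mu$ and unoccupied orbitals $f_a$. For an $(m-n)\times n$ complex matrix $X$, let
\begin{equation}
\hat X=\sum_{a\mu}X_{a\mu}\,c^\dagger_{f_a}c_{g_\mu}.
\end{equation}
These operators commute with one another. We write $\langle Y,X\rangle=\tr Y^\dagger X$ and $\|X\|^2=\langle X,X\rangle$. The squared singular values of $X$ are $r_1(X)\ge r_2(X)\ge\cdots$.

By Thouless's theorem~\cite{Thouless}, every Slater not orthogonal to $\ket G$ is proportional to $e^{\hat X}\ket G$ for a unique $X$, and
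\begin{equation}\label{eq:overlap}
\bra Ge^{\hat Y^\dagger}e^{\hat X}\ket G=\det(1+Y^\dagger X).
\end{equation}
The terms of degree two in $X$ give
\begin{equation}\label{eq:two}
\bra G(\hat Y^\dagger)^2\hat X^2\ket G=2\langle Y,X\rangle^2-2\tr[(Y^\dagger X)^2].
\end{equation}
By Cauchy--Schwarz and von Neumann's trace inequality, the last term satisfies
\begin{equation}\label{eq:exchange}
|\tr[(Y^\dagger X)^2]|\le\tr(YY^\dagger XX^\dagger)\le\sum_jr_j(Y)r_j(X).
\end{equation}

Now let $\rho=\ket\psi\!\bra\psi$ with $\F(G)>0$. After fixing a phase,
\begin{equation}\label{eq:phi}
\ket\psi\propto\ket G+\ket\phi,\qquad \F(G)=\frac1{1+\|\phi\|^2},
\end{equation}
where $\langle G|\phi\rangle=0$. The Slater with coordinate $X$ has fidelity
\begin{equation}\label{eq:F}
\F(X)=\F(G)\frac{|1+u(X)|^2}{\prod_j(1+r_j(X))},
\end{equation}
where $u(X)=\bra\phi e^{\hat X}\ket G$. Thus $G$ is stationary exactly when $\bra\phi\hat X\ket G=0$ for all $X$. In that case
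\begin{equation}\label{eq:hess}
\frac{\F(X)}{\F(G)}=1+\re B(X,X)-\|X\|^2+O(\|X\|^3),
\end{equation}
where $B(X,W)=\bra\phi\hat X\hat W\ket G$ is a symmetric bilinear form. The Takagi factorization gives an orthonormal basis $Y_j$ and singular values $\sigma_1\ge\sigma_2\ge\cdots\ge0$ such that
\begin{equation}\label{eq:takagi}
B(X,W)=\sum_j\sigma_j\langle Y_j,X\rangle\langle Y_j,W\rangle.
\end{equation}
The real quadratic form in Eq.~\eqref{eq:hess} has eigenvalue $\sigma_j-1$ along $Y_j$ and $-\sigma_j-1$ along $iY_j$. Hence
\begin{equation}\label{eq:soft}
\soft(G)=\#\{j:\sigma_j\ge1\}.
\end{equation}

\begin{theorem}[Number of soft modes]\label{thm:count}
Let $\rho$ be an $n$-fermion state, pure or mixed, and let $G$ be a stationary Slater. Then
\begin{equation}\label{eq:count}
\soft(G)\le\frac4{\F(G)}-4.
\end{equation}
Moreover, $\soft(G)\le1$ if $\F(G)>1/2$, and $\soft(G)=0$ if $\F(G)>2/3$.
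\end{theorem}

\begin{proof}
By Lemma~\ref{lem:purify} we may take $\rho$ pure. Let $E_{a\mu}$ be the matrix units. The vector $\hat E_{a\mu}\hat E_{b\nu}\ket G$ is either zero or a doubly excited determinant. Up to sign, each such determinant arises from exactly four ordered pairs of matrix units. Therefore
\begin{equation}\label{eq:sumrule}
\sum_j\sigma_j^2=\sum_{a\mu,b\nu}|B(E_{a\mu},E_{b\nu})|^2=4\|\phi_2\|^2,
\end{equation}
where $\phi_2$ is the doubly excited part of $\phi$. With Eq.~\eqref{eq:soft} this gives $\soft(G)\le4\|\phi\|^2$, which is Eq.~\eqref{eq:count}.

Next, Eq.~\eqref{eq:two} gives $\|\hat Y_1^2\ket G\|^2\le2$, so $\sigma_1\le\sqrt2\|\phi\|$. This is less than $1$ when $\F(G)>2/3$.

The remaining claim uses the equal-weight case of Lemma~2.3 of Ref.~\cite{FGP}. Since $\langle Y_1,Y_2\rangle=0$, Eqs.~\eqref{eq:two} and \eqref{eq:exchange} give
\begin{equation}
\|(\hat Y_1^2+\hat Y_2^2)\ket G\|^2\le4-2\sum_j[r_j(Y_1)-r_j(Y_2)]^2.
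\end{equation}
Hence $\sigma_1+\sigma_2=\bra\phi(\hat Y_1^2+\hat Y_2^2)\ket G\le2\|\phi\|$. When $\F(G)>1/2$ it follows that $\sigma_2\le\|\phi\|<1$.
\end{proof}

\begin{corollary}[Dimension of the landscape]\label{cor:dim}
For $0<t\le\OPT$, the set of stationary Slaters of fidelity $t$ has dimension at most $4/t-4$. The set $\cS_t$ is homotopy equivalent to a finite cell complex of dimension at most $4/t-4$.
\end{corollary}

\begin{proof}
The first set is real algebraic, so it contains a smooth submanifold of its own dimension. The tangent space of this submanifold lies in the kernel of the Hessian, and Eq.~\eqref{eq:count} applies.

For the second claim, use Lemma~\ref{lem:morse} with $t'$ so close to $t$ that $\lfloor4/t'\rfloor=\lfloor4/t\rfloor$. A regular superlevel set of a Morse function is homotopy equivalent to a complex with one cell of dimension $\soft(G)$ for each stationary point $G$ that it contains~\cite{Milnor}.
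\end{proof}

Both bounds are attained by the two-fermion states
\begin{equation}\label{eq:HP}
\ket{\psi_q}=\frac1{\sqrt q}\sum_{j=1}^qc^\dagger_{2j-1}c^\dagger_{2j}\ket0.
\end{equation}
For orthonormal orbitals $x,y\in\C^{2q}$ we have $\F(x\wedge y)=|\langle Jx|y\rangle|^2/q$, where $J$ is the standard antiunitary with $J^2=-1$. So $\OPT=1/q$, and the closest Slaters are the planes spanned by $x$ and $Jx$. They form the quaternionic projective space $\mathbb{HP}^{q-1}$, a closed manifold of dimension $4q-4$.

\begin{theorem}[The cascade of thresholds]\label{thm:cascade}
We have $\theta_1=2/3$ and $\theta_2=\theta_3=\theta_4=1/2$. For every even $k\ge4$, for $k=81$, and for every $k\ge84$,
\begin{equation}
\theta_k=\frac4{k+4}.
\end{equation}
The remaining odd $k\ge5$ satisfy $4/(k+5)\le\theta_k\le4/(k+4)$. The same statements hold if only pure states, or only strictly ascending directions, are allowed in the definition of $\theta_k$.
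\end{theorem}

\begin{proof}
Theorem~\ref{thm:count} gives the upper bounds. In each example below, multiplying $\phi$ by $1+\delta$ makes the soft modes strictly ascending, at a cost in fidelity that vanishes with $\delta$.

For $k=1$ we use the limiting form of the example in Ref.~\cite{PZD}. Take $m=2n$, $Y=I/\sqrt n$ and $\ket\phi=\hat Y^2\ket G/(2-2/n)$. By Eq.~\eqref{eq:two}, $B(Y,Y)=1$, and $\|\phi\|^2\to1/2$ as $n\to\infty$.

Call a symmetric bilinear form $B$ on matrices \textit{flat of rank $k$} if it has $k$ singular values equal to $1$, all others equal to $0$, and $B(X,X)=0$ for every $X$ of rank one. Polarizing $B(xy^T,xy^T)=0$ in $x$ and then in $y$ shows that $B(E_{a\mu},E_{b\nu})$ is antisymmetric in $\mu,\nu$, and hence also in $a,b$. These numbers therefore define a doubly excited vector $\phi$ with $B(X,W)=\bra\phi\hat X\hat W\ket G$. By Eq.~\eqref{eq:sumrule}, $\|\phi\|^2=k/4$. For the state in Eq.~\eqref{eq:phi}, $G$ is then stationary with $\soft(G)=k$ and $\F(G)=4/(k+4)$.

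On $2\times2$ matrices, $B(X,X)=2\det X$ is flat of rank $4$. On $4\times4$ matrices, put $z_{ij}=(X_{ij}-X_{ji})/\sqrt2$ and
\begin{equation}
B(X,X)=2(z_{12}z_{34}-z_{13}z_{24}+z_{14}z_{23}).
\end{equation}
This is the Pfaffian of $X-X^T$, so it vanishes when $X$ has rank one. The six $z_{ij}$ are orthonormal linear forms, so $B$ is flat of rank $6$. Lemma~\ref{lem:81} supplies a flat form of rank $81$.

Flat forms on blocks with disjoint rows and columns add to a flat form, and their ranks add. Sums of $4$, $6$ and $81$ give every listed $k\ge4$. The other lower bounds follow from $\theta_k\ge\theta_{k+1}$.
\end{proof}

\section{The transition at fidelity $1/2$}\label{sec:half}

\subsection{A certificate in codimension one}

Suppose that $G$ is stationary with $\F(G)>1/2$ and has a soft mode. By Theorem~\ref{thm:count}, $G$ is a strict local maximum on the real hyperplane orthogonal to that mode. We now show that it is the global maximum there.

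\begin{theorem}[$1/2$ certificate]\label{thm:cert}
Let $\ket\psi$ be a pure $n$-fermion state and let $G$ be a stationary Slater with $\F(G)>1/2$ and $\soft(G)=1$. Let $Y=Y_1$ be its soft mode. Then every Slater $S\ne G$ with $\F(S)\ge\F(G)$ is proportional to $e^{\hat X}\ket G$ for some $X$ with
\begin{equation}
\re\langle Y,X\rangle\ne0.
\end{equation}
\end{theorem}

The soft mode and a competing Slater each force $\phi$ to have a large overlap with a known vector. We will find a combination of these two vectors which is too short for both overlaps to be possible when $\|\phi\|<1$.

\begin{proof}
We have $\|\phi\|<1$ and $\sigma_1\ge1$. Since $\F(S)+\F(G)>1$, the Slaters $S$ and $G$ are not orthogonal, so $S$ has a coordinate $X\ne0$. Suppose for contradiction that $\zeta=\langle Y,X\rangle$ has zero real part.

Write $r_j=r_j(X)$ and $\pi_j=r_j(Y)$, so that $\sum_j\pi_j=1$. Define $d>0$ by $(1+d)^2=\prod_j(1+r_j)$, and set
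\begin{equation}
\ket\xi=(e^{\hat X}-1-\hat X)\ket G,\qquad\ket\eta=\hat Y^2\ket G.
\end{equation}
Different particle-hole sectors are orthogonal, so Eqs.~\eqref{eq:overlap} and \eqref{eq:two} give
\begin{equation}\label{eq:gram}
\begin{aligned}
\|\xi\|^2&=d^2+2d-\textstyle\sum_jr_j,\\
\|\eta\|^2&=2-2\textstyle\sum_j\pi_j^2,\\
\langle\eta|\xi\rangle&=\zeta^2-\tr[(Y^\dagger X)^2].
\end{aligned}
\end{equation}

\textit{Step 1: the soft mode is spread over several orbitals.} Take a singular value decomposition $Y=\sum_j\sqrt{\pi_j}E_j$. The $\hat E_j$ are excitations on disjoint pairs of orbitals. Thus $\hat E_1^2=0$, and the vectors $\hat E_j\hat E_1\ket G$ with $j\ge2$ are orthonormal. By Eq.~\eqref{eq:takagi},
\begin{equation}
\sigma_1\sqrt{\pi_1}=\bra\phi\hat Y\hat E_1\ket G\le\|\phi\|\sqrt{1-\pi_1}.
\end{equation}
Hence $\pi_j\le1/2$ for all $j$.

\textit{Step 2: the competitor has a controlled phase.} By stationarity, $u=u(X)=\langle\phi|\xi\rangle$, so $|u|\le\|\xi\|$. By Eq.~\eqref{eq:F}, the hypothesis $\F(S)\ge\F(G)$ reads $|1+u|\ge1+d$. It follows that $|u|\ge d$, and that
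\begin{equation}
2\re u\ge d^2+2d-\|\xi\|^2=\sum_jr_j>0.
\end{equation}
So $u=|u|e^{i\varphi}$ with $\cos\varphi>0$. Since $\zeta^2$ is real and nonpositive, $\re(e^{-i\varphi}\zeta^2)\le0$. Equations~\eqref{eq:gram} and \eqref{eq:exchange} then give
\begin{equation}\label{eq:cross}
\re\left(e^{-i\varphi}\langle\eta|\xi\rangle\right)\le\sum_j\pi_jr_j.
\end{equation}

\textit{Step 3: a short test vector.} Let $\lambda\in(0,1)$ be the number that Lemma~\ref{lem:scalar} associates with $d$, and put
\begin{equation}
\ket v=e^{-i\varphi}\ket\xi+\lambda\ket\eta.
\end{equation}
Its overlap with $\phi$ is
\begin{equation}\label{eq:large}
\langle\phi|v\rangle=|u|+\lambda\sigma_1\ge d+\lambda.
\end{equation}
To bound its norm, set $a_j=2\lambda\pi_j$. From Eqs.~\eqref{eq:gram} and \eqref{eq:cross},
\begin{multline}
\|v\|^2-(d+\lambda)^2\le2(1-\lambda)d+\lambda^2\\
-\sum_j\left[(1-a_j)r_j+\frac{a_j^2}2\right].
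\end{multline}
Step 1 gives $a_j\in[0,\lambda]$, so the right-hand side is nonpositive by Lemma~\ref{lem:scalar}. Thus $\|v\|\le d+\lambda$. Together with Eq.~\eqref{eq:large} this forces $\|\phi\|\ge1$, a contradiction.
\end{proof}

The following consequence no longer refers to coordinates, and it holds for mixed states.

\begin{corollary}[Saddles cannot be bypassed]\label{cor:cut}
Let $\rho$ be any $n$-fermion state and let $G$ be stationary with $c=\F(G)>1/2$. Let $\gamma$ be a smooth curve in $\cS_c$ with $\gamma(0)=G$ and $\gamma'(0)\ne0$. Then for all small $\tau>0$, the points $\gamma(\tau)$ and $\gamma(-\tau)$ lie in different connected components of $\cS_c\setminus\{G\}$.
\end{corollary}

\begin{proof}
Composing with the embedding of Lemma~\ref{lem:purify}, we may take $\rho$ pure. The Hessian is nonnegative on $W=\gamma'(0)$, so $\soft(G)=1$. The Hessian is negative definite on the hyperplane $\re\langle Y,\cdot\rangle=0$, so $\re\langle Y,W\rangle\ne0$. Hence the continuous function $\re\langle Y,X\rangle$ has opposite signs at $\gamma(\pm\tau)$. By Theorem~\ref{thm:cert}, it is defined and nonzero on all of $\cS_c\setminus\{G\}$.
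\end{proof}

\subsection{Topology and symmetry}

\begin{theorem}[The landscape above $1/2$]\label{thm:half}
Let $\rho$ be an $n$-fermion state, pure or mixed.
\begin{enumerate}
\item Only finitely many stationary Slaters have $\F>1/2$.
\item For every $t>1/2$, each connected component of $\cS_t$ is contractible.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The function $\F$ is a polynomial on a real algebraic manifold, so it has finitely many critical values~\cite{BCR}. If the claim fails, there are infinitely many stationary points at one level $c>1/2$. The set $C$ of their accumulation points is nonempty and compact.

Let $G\in C$. It is a non-isolated stationary point, so its Hessian has a kernel, which is one-dimensional by Theorem~\ref{thm:count}. Choose analytic coordinates $(x,y)$ centered at $G$, with the $x$ axis along the kernel. Then $\partial_y^2\F$ is invertible, and near $G$ the equations $\partial_y\F=0$ define an analytic arc $y=y(x)$. The nearby stationary points are the zeros of the analytic function $\partial_x\F(x,y(x))$. These zeros accumulate at $x=0$, so the function vanishes identically. The whole arc is therefore stationary at level $c$, and it coincides with $C$ near $G$.

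Thus $C$ is a compact one-dimensional submanifold without boundary, and it contains a smooth circle. A circle stays connected when a point is removed. This contradicts Corollary~\ref{cor:cut}.

(2) By Lemma~\ref{lem:morse}, we may assume that $\F$ is a Morse function and that $t>1/2$ is a regular value. We lower the level from above $\OPT$ down to $t$. The homotopy type changes only at critical values $c$. There, $\cS_{c-\epsilon}$ deformation retracts onto the union of $\cS_{c+\epsilon}$ with disjoint cells, one for each stationary point $G$ at level $c$~\cite[\S3]{Milnor}. The cell of $G$ is a smooth disk of dimension $\soft(G)$ through $G$. It lies in $\cS_c$ and is attached along its boundary.

By Theorem~\ref{thm:count}, each cell is a point or an arc. A point starts a new contractible component. For an arc through $G$, Corollary~\ref{cor:cut} shows that its two ends lie in different components of $\cS_c\setminus\{G\}$. This set contains $\cS_{c+\epsilon}$ and all the other cells. So if we attach the arcs one at a time, each joins two distinct components. Two contractible spaces joined by an arc form a contractible space, and the claim follows by induction.
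\end{proof}

\begin{corollary}[No continuous symmetry breaking]\label{cor:sym}
Let $K\subset U(m)$ be a connected group of one-particle unitaries that leaves $\rho$ invariant. Every stationary Slater with $\F>1/2$ is $K$-invariant up to phase. In particular,
\begin{equation}\label{eq:sym}
\OPT\le\max\{\OPT_K,1/2\},
\end{equation}
where $\OPT_K$ is the largest fidelity of a $K$-invariant Slater (zero if there is none).
\end{corollary}

\begin{proof}
The $K$-orbit of such a Slater is connected, and it is finite by Theorem~\ref{thm:half}.
\end{proof}

For a spin singlet, the best closed-shell determinant is therefore optimal among all Slaters as soon as its fidelity reaches $1/2$. For electrons in a periodic box, described in a finite plane-wave basis and with definite total momentum and $S_z$, the invariant Slaters are the plane-wave determinants. One of these having weight above $1/2$ is then the unique closest Slater. If none has, then $\OPT\le1/2$.

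Connectedness of $K$ is needed. The $k=1$ example in Theorem~\ref{thm:cascade}, with $\phi$ scaled by $1+\delta$, is invariant under $f_a\mapsto-f_a$. Every invariant Slater other than $G$ is orthogonal to $G$, and $G$ is a saddle. So the closest Slater can break a $\mathbb Z_2$ symmetry at fidelities arbitrarily near $2/3$.

\begin{theorem}[Sharpness of the $1/2$ threshold]\label{thm:sharp}
There is a pure state with $\OPT=1/2$ whose closest Slaters form a four-sphere, some of them breaking a continuous symmetry of the state. Moreover, the constant $1/2$ in Eq.~\eqref{eq:sym} cannot be lowered.
\end{theorem}

\begin{proof}
Take $q=2$ in Eq.~\eqref{eq:HP}, for which $\mathbb{HP}^1=S^4$. After relabeling modes this state is the two-site spin singlet. One of its closest Slaters is $\ket{{\uparrow\downarrow}}$, which breaks spin rotation symmetry.

For the second claim we use a $W$ state, as in Ref.~\cite{Tamaryan}. Put one fermion on each of three sites, let $1/3\le w<1/2$, and set
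\begin{equation}\label{eq:W}
\ket\psi=\sqrt w\,\ket{{\uparrow\downarrow\downarrow}}+\sqrt{\tfrac{1-w}2}\left(\ket{{\downarrow\uparrow\downarrow}}+\ket{{\downarrow\downarrow\uparrow}}\right).
\end{equation}
Let $K$ be generated by $S_z$ and the three site occupations. The six modes carry distinct characters of $K$. The invariant Slaters are thus the occupation basis states, and $\OPT_K=w$. Now put the last two spins in the state $\sqrt s\ket{\uparrow}+\sqrt{1-s}\ket{\downarrow}$ and optimize the first spin. The resulting Slater has fidelity
\begin{equation}\label{eq:canted}
w(1-s)^2+2(1-w)s(1-s).
\end{equation}
This equals $w+2(1-2w)s+O(s^2)$, which exceeds $w$ for small $s>0$. Since $w$ can be arbitrarily close to $1/2$, the claim follows.
\end{proof}

\section{Gaussian and product states}\label{sec:gauss}

Reference~\cite{PZD} proposes enlarging the variational class to the manifold $\cG$ of pure fermionic Gaussian states, which includes paired states. The maximal fidelity $\OPT_\cG$ is the Gaussian fidelity that appears in the classical simulation of fermionic circuits~\cite{Dias,Cudby}. Our arguments carry over to this class.

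\begin{theorem}[Other mean-field families]\label{thm:gauss}
Theorem~\ref{thm:half} holds with $\cS$ replaced by $\cG$, for any state on the Fock space of $m$ modes. It also holds with $\cS$ replaced by the pure product states, for any state on $\C^{d_1}\otimes\cdots\otimes\C^{d_n}$. On $\cG$, Theorem~\ref{thm:count} holds with Eq.~\eqref{eq:count} replaced by $\soft(G)\le6/\F(G)-6$.
\end{theorem}

\begin{proof}
Both families are compact real algebraic manifolds, and Lemma~\ref{lem:morse} applies to them unchanged. Beyond this, the proof of Theorem~\ref{thm:half} used only Corollary~\ref{cor:cut} and the bound $\soft(G)\le1$ above $1/2$. We check these two facts.

Let $G\in\cG$ be the vacuum of quasiparticles $b_i$. For antisymmetric $X$, put $\hat X=\sum_{i<j}X_{ij}b_i^\dagger b_j^\dagger$ and $\langle Y,X\rangle=\frac12\tr Y^\dagger X$. We use three standard facts~\cite{Ring}. First, the Gaussian states not orthogonal to $G$ are the normalized $e^{\hat X}\ket G$. Second, a unitary rotation of the $b_i$ brings $\hat X$ to the form $\sum_j\sqrt{r_j}\,b^\dagger_{2j-1}b^\dagger_{2j}$, where the $r_j=r_j(X)$ list the doubly degenerate eigenvalues of $XX^\dagger$ once each. Third, the overlap in Eq.~\eqref{eq:overlap} becomes $\det(1+Y^\dagger X)^{1/2}$.

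Consequently Eq.~\eqref{eq:F} is unchanged, and Eqs.~\eqref{eq:two} and \eqref{eq:exchange} hold with $\tr$ replaced by $\frac12\tr$. The normal form replaces the singular value decomposition in Step 1. Lemma~\ref{lem:purify} holds for $\cG$, as noted in its proof. The proofs of Theorem~\ref{thm:count}, Theorem~\ref{thm:cert} and Corollary~\ref{cor:cut} then apply with one change. A four-quasiparticle state arises from six ordered pairs of pairs, so the $4$ in Eq.~\eqref{eq:sumrule} becomes $6$.

For product states, regard party $i$ as one fermion in its own $d_i$ modes. The product states then form a submanifold of $\cS$. A stationary product state is also stationary in $\cS$, because moving a fermion between parties gives a vector annihilated by $\rho$. Both required facts pass from $\cS$ to the submanifold by restriction.
\end{proof}

\begin{corollary}[No pairing above $1/2$]\label{cor:pair}
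Let $\rho$ be an $n$-fermion state. Every stationary point of $\F$ on $\cG$ with $\F>1/2$ is a Slater determinant. Hence
\begin{equation}
\OPT\le\OPT_\cG\le\max\{\OPT,1/2\},
\end{equation}
and the constant $1/2$ cannot be lowered.
\end{corollary}

\begin{proof}
The group generated by the particle number preserves $\rho$ and $\cG$. By Theorem~\ref{thm:gauss} it fixes each such stationary point up to phase. A pure Gaussian state of definite particle number is a Slater, and that number must be $n$ because the fidelity is nonzero.

For sharpness, read $\uparrow$ and $\downarrow$ in Eq.~\eqref{eq:W} as a filled and an empty pair of modes. Then $\ket\psi$ is a two-fermion state whose antisymmetric coefficient matrix has operator norm $\sqrt w$, so $\OPT=w$. The trial state in Eq.~\eqref{eq:canted} becomes a BCS state, so $\OPT_\cG>w$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closest Slater landscape loses its structure in stages. Uniqueness and discrete symmetries can be lost below $2/3$. Finiteness, contractibility and continuous symmetries survive down to $1/2$. Below that, the number of soft modes and the homotopy dimension of the superlevel sets grow at most as $4/\F$, however large the system is.

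Several questions remain. We have only bracketed $\theta_k$ for the odd values $5\le k\le83$ other than $81$. Theorem~\ref{thm:half} gives no count of the stationary points, and we do not know whether their number above $1/2+\delta$ is bounded independently of $m$ and $n$. We also do not know whether a symmetry of odd order can be broken above $1/2$. Finally, our results are structural and make no claim about running times.

\appendix

\section{Extension to mixed states}\label{app:mixed}

A mixed state can be purified by adding a single fermion, in a way that preserves its landscape.

\begin{lemma}[Purification by one fermion]\label{lem:purify}
For every $n$-fermion state $\rho$ there are a pure $(n+1)$-fermion state $\ket\Psi$, on more modes, and a smooth embedding $\iota$ of $\{S:\F_\rho(S)>0\}$ into the $(n+1)$-fermion Slaters, such that $\F_\Psi\circ\iota=\F_\rho$. If $G$ is stationary for $\rho$, then $\iota(G)$ is stationary for $\Psi$ and $\soft(G)\le\soft(\iota(G))$.
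\end{lemma}

\begin{proof}
Write $\rho=\sum_lp_l\ket{\psi_l}\!\bra{\psi_l}$. Add one new orbital $e_l$ for each $l$, and set $\ket\Psi=\sum_l\sqrt{p_l}\,\ket{\psi_l}\wedge\ket{e_l}$. For any vector $\ket A$ of the old modes, define
\begin{equation}
\ket{v_A}=\sum_l\sqrt{p_l}\,\langle A|\psi_l\rangle\ket{e_l}.
\end{equation}
Then $\langle A\wedge e|\Psi\rangle=\langle e|v_A\rangle$ for every new orbital $e$, and $\langle v_{A'}|v_A\rangle=\bra A\rho\ket{A'}$. Define $\iota(S)=S\wedge v_S/\|v_S\|$. This is the graph of a smooth map, so it is an embedding, and $\F_\Psi(\iota(S))=\|v_S\|^2=\F_\rho(S)$.

Let $G$ be stationary, which means $\bra G\hat X^\dagger\rho\ket G=0$ for all $X$. The single excitations of $\iota(G)$ are of three kinds. One within the old modes has overlap with $\Psi$ proportional to $\bra G\hat X^\dagger\rho\ket G=0$. One within the new modes has overlap $\langle e|v_G\rangle$ with $e\perp v_G$, which is zero. All others change the number of fermions in the new modes, and so are orthogonal to $\Psi$. Hence $\iota(G)$ is stationary. The Hessian at $G$ is the pullback of the Hessian at $\iota(G)$ by an injective linear map, which gives the inequality.

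The same proof works for $\cG$ and any state on Fock space. Indeed, $S\wedge e$ is Gaussian whenever $S$ is, and its two-quasiparticle excitations are of the same three kinds.
\end{proof}

\section{Technical lemmas}\label{app:lemmas}

The first lemma is the scalar inequality behind Theorem~\ref{thm:cert}. Its equality case $r_1=r_2=d$, $a_1=a_2=\lambda$ corresponds to the four-sphere of Theorem~\ref{thm:sharp}.

\begin{lemma}[Choice of the weight $\lambda$]\label{lem:scalar}
For every $d>0$ there is $\lambda\in(0,1)$ with the following property. If $r_j\ge0$ satisfy $\prod_j(1+r_j)=(1+d)^2$, and $a_j\in[0,\lambda]$, then
\begin{equation}
\sum_j\left[(1-a_j)r_j+\frac{a_j^2}2\right]\ge2(1-\lambda)d+\lambda^2.
\end{equation}
\end{lemma}

\begin{proof}
Define $\lambda\in(0,1)$ by
\begin{equation}
\frac{\lambda^2}{2(1-\lambda)}=(1+d)\log(1+d)-d.
\end{equation}
This is possible because the right side is positive and the left side increases from $0$ to $\infty$. With $\kappa=(1-\lambda)(1+d)$, the definition reads
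\begin{equation}\label{eq:touch}
(1-\lambda)d+\lambda^2/2=\kappa\log(1+d).
\end{equation}
We claim that for all $r\ge0$ and $a\in[0,\lambda]$,
\begin{equation}\label{eq:pointwise}
(1-a)r+a^2/2\ge\kappa\log(1+r).
\end{equation}
Summing over $j$ and using Eq.~\eqref{eq:touch} then proves the lemma.

First take $a=\lambda$. The left side of Eq.~\eqref{eq:pointwise} is then the tangent line at $r=d$ of the concave right side, so the claim holds for all $r\ge0$. In general, the left side is smallest at $a=\min(r,\lambda)$. It remains to show that $r-r^2/2\ge\kappa\log(1+r)$ for $0\le r\le\lambda$.

Use the variable $x=\log(1+r)$. The right side is linear in $x$. The left side has derivative $1-r^2$, so it is concave in $x$. The inequality holds at $r=0$, and it holds at $r=\lambda$ by the case $a=\lambda$. Hence it holds in between.
\end{proof}

\begin{lemma}[Reduction to a Morse function]\label{lem:morse}
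Fix $\rho$ and $t>0$. For every $t'<t$ close enough to $t$ there is a state $\rho'$ such that $\F_{\rho'}$ is a Morse function, $t'$ is a regular value of it, and $\cS_{t'}(\rho')$ is homotopy equivalent to $\cS_t(\rho)$.
\end{lemma}

\begin{proof}
A continuous semialgebraic function on a compact semialgebraic set is piecewise linear in a suitable triangulation~\cite{Shiota}. Hence $\cS_t(\rho)$ is a deformation retract of $\cS_{t'}(\rho)$ for $t'$ slightly below $t$. There are finitely many critical values, so such $t'$ may also be assumed regular.

The map $S\mapsto\ket S\!\bra S$ embeds $\cS$ in the space of Hermitian matrices. Almost every linear function on that space therefore restricts to a Morse function $\bra SA\ket S$~\cite{GP}. Choose such an $A$ positive definite and close to $\rho$, and set $\rho'=A/\tr A$. A small enough perturbation keeps $t'$ regular and changes its superlevel set only by a diffeomorphism.
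\end{proof}

The last lemma shows that there is no parity obstruction to equality in Eq.~\eqref{eq:count}. The function $g$ in its proof encodes a classical $\pm1$ eigenvector of the Paley conference matrix of order $10$.

\begin{lemma}[A flat form of odd rank]\label{lem:81}
There is a flat form of rank $81$ on $9\times9$ matrices.
\end{lemma}

\begin{proof}
Write $\mathbb F_9=\mathbb F_3[\jmath]$ with $\jmath^2=-1$, and let $e(\alpha+\beta\jmath)=\exp(2\pi i\alpha/3)$. For $x,y\in\mathbb F_9^2$ put $[x,y]=x_1y_2-x_2y_1$. The Weyl operators $W_x$ on $\C^9$ satisfy $W_{-x}=W_x^\dagger$, $\tr(W_xW_{-y})=9\delta_{xy}$ and $W_xW_yW_{-x}=e([x,y])W_y$. For an even function $f$ on $\mathbb F_9^2$, define
\begin{equation}
\tilde f(y)=\frac19\sum_xe([x,y])f(x).
\end{equation}

Suppose that $f$ is even, with $|f|=1$ and $\tilde f=-f$. Set
\begin{equation}
B(X,X)=\frac19\sum_xf(x)h(x),
\end{equation}
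where $h(x)=\tr(W_xX)\tr(W_{-x}X)$. In the orthonormal coordinates $\tr(W_xX)/3$, the matrix of $B$ is $f(x)\delta_{x,-y}$, which is unitary. If $X$ has rank one, then $h(x)=\tr(W_xXW_{-x}X)$. Expanding the first $X$ in Weyl operators gives $h=\tilde h$. Hence $\sum fh=\sum f\tilde h=\sum\tilde fh=-\sum fh$, and $B(X,X)=0$. So $B$ is flat of rank $81$.

It remains to find $f$. Let $\chi$ be the quadratic character of $\mathbb F_9$. It equals $1$ on $\pm1,\pm\jmath$, equals $-1$ on $\pm1\pm\jmath$, and vanishes at $0$. Direct summation gives $\sum_t\chi(t)e(st)=3\chi(s)$.

Let $L=\{0,\pm(1+\jmath)\}$, and let $\epsilon$ equal $1$ on $L$ and $-1$ on the rest of $\mathbb F_9$. The sum of $\chi$ over $L$ is $-2$, and its sum over either other coset of $L$ is $1$. Therefore
\begin{equation}
\sum_a\epsilon(a)=-3,\quad 1+\sum_a\epsilon(a)\chi(b-a)=-3\epsilon(b).
\end{equation}
Define the even function $g$ by $g(t,ta)=\chi(t)\epsilon(a)$ and $g(0,t)=\chi(t)$. Summing first along each line through the origin, we find
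\begin{equation}
\begin{aligned}
\tilde g(0,1)&=\tfrac13\textstyle\sum_a\epsilon(a)=-1,\\
\tilde g(1,b)&=\tfrac13\left[1+\textstyle\sum_a\epsilon(a)\chi(b-a)\right]=-\epsilon(b).
\end{aligned}
\end{equation}
Both $g$ and $\tilde g$ are multiplied by $\chi(t)$ when their argument is multiplied by $t\ne0$. Hence $\tilde g=-g$.

Finally, let $f_0(0)=1$ and $f_0(x)=-1/8$ for $x\ne0$. Then $f_0=\frac98\delta_0-\frac18$, so $\tilde f_0=-f_0$. The function $f=f_0+i\frac{\sqrt{63}}8g$ is even, has modulus one everywhere, and satisfies $\tilde f=-f$.
\end{proof}

\end{document}
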